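# Conditional Time–Sample Lower Bounds for Decision Trees with Noisy Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds promise that a decision tree can be learned from a modest sample. We show that, under cryptographic assumptions, no efficient algorithm keeps this promise, whatever the form of its hypothesis. This holds even when the labels come from a decision list in which each leaf is either noise-free or has one fixed, arbitrarily small, noise rate. The task is to come within $n^{-\gamma}$ of the Bayes error, for fixed $\gamma>0$ and an arbitrary distribution on $n$ Boolean attributes.

If learning with errors (LWE) in dimension $\nu$ needs time $2^{\nu^\beta}$ for some $\beta>3/4$, the task needs superpolynomial time. Under a near-exponential hardness assumption for sparse LWE, no learner with polynomial sample size runs in time $2^{n^{1-c}}$ for any $c>0$, while a compositional dynamic program runs in time $2^{O(n)}$. For statistical query algorithms we prove a superpolynomial lower bound with no assumption.

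## 1 Introduction

The amount of data needed to fit a decision tree is well understood. Let $|T|$ be the description length of a tree $T$. With probability $1-\delta$ over a sample of size $m$, the true and empirical error rates of every tree satisfy the following [McA98].

$$\epsilon(T)\le\hat\epsilon(T)+\sqrt{\frac{(\ln 2)|T|+\ln(1/\delta)}{2m}}\qquad(1)$$

Mansour and McAllester [MM00] sharpened (1) for unbalanced trees. Their bound is compositional, meaning that subtrees can be optimized separately on the examples that reach them. Xu, Ghosh and Tan [XGT26] recently proved oracle inequalities and minimax rates for globally optimized trees. Such results describe the performance of an exhaustive search. Here we ask whether a much faster algorithm can match it, given polynomially more data and any hypothesis class it likes.

We study this question in a setting that appears favorable. The model is exactly right: the probability of the label is constant on each leaf of the target tree. The tree is also a single path, that is, a decision list.

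Several cases are known to be easy. Lists are learnable in polynomial time without noise [Riv87] and when all leaves have the same noise rate [Kea98]. Kearns and Schapire [KS94] allowed each leaf its own label probability. Their algorithm needs these probabilities to be suitably ordered along the list, for example decreasing. To our knowledge the unrestricted case has been open since their work.

A second line of work concerns noise-free trees of size $s$. Ehrenfeucht and Haussler [EH89] learn them with time and sample size $n^{O(\log s)}$, and ask whether the sample size can be made polynomial. Klivans and Servedio [KS06] give a tradeoff between the two resources. Superpolynomial time lower bounds are known for tree hypotheses under the exponential time hypothesis [KST23], and for arbitrary hypotheses under subexponential LWE [Var26]. These bounds are at most quasipolynomial, and they cannot apply to lists.

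A third line allows the noise to depend on the instance in a way the target does not describe. Then even conjunctions are hard under average-case assumptions [DS16, DV21]. For halfspaces, a bounded noise rate is enough for hardness [CKMY20, DKMR22]. These results leave open whether the difficulty disappears when the tree describes the noise as well.

We show that it does not. Three leaf probabilities suffice: $0$, $1$ and any fixed $\eta\in(0,1/2]$. Under the LWE assumption of Section 2, such lists cannot be learned in polynomial time, which settles the case left by [KS94]. Under a stronger assumption about sparse LWE, a learner with polynomial sample size needs nearly exponential time. Both results concern arbitrary instance distributions and inverse polynomial excess error.

The hard list has two parts. A noisy initial segment, the *mask*, catches most instances. The remaining leaves are noise-free, and their labels alternate so that low-order statistics cancel. The main difficulty is to generate examples without knowing the list. The generator cannot tell whether an instance is masked. Yet the label must be correct on unmasked instances and must have probability exactly $\eta$ on every masked one. We first generate correct labels, and then cancel the bias under the mask using examples that are certain to be masked.

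Some ingredients are borrowed. The encoding of hidden values by indicator attributes follows [DS16, DV21]. Shaping label noise by rejection sampling from LWE appears in [DKMR22]. Lemma 1 is a variant of Špalek's dual polynomial [Spa08], and Lemma 5 is a dual form of Beigel's argument [Bei94] in the style of Thaler [Tha16]. The new step is the exact simulation in Lemma 6.

## 2 Model and Preliminaries

Let $D$ be a distribution on $\{0,1\}^n\times\{0,1\}$ and let $\epsilon(h)=\Pr_D[h(x)\ne y]$. A *probabilistic decision list* is a sequence of literals, each with a probability, followed by a default probability. Its value on $x$ is the probability attached to the first literal that $x$ satisfies.

Fix constants $\eta\in(0,1/2]$ and $\gamma>0$. We call $D$ an *$\eta$-list distribution* if $\Pr[y=1\mid x]$ is given by such a list with all probabilities in $\{0,\eta,1\}$. Replacing $\eta$ by $0$ gives an ordinary decision list that attains the Bayes error $\epsilon^*$.

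A *learner* is a randomized algorithm that receives $m(n)$ examples from an arbitrary $\eta$-list distribution and runs in time $t(n)\ge m(n)$. With probability at least $2/3$ it must output a Boolean circuit $h$ with $\epsilon(h)\le\epsilon^*+n^{-\gamma}$. We take $m$ and $t$ to be efficiently computable.

An LWE sample is a pair $(a,\langle a,w\rangle+e)$ over a prime field $\mathbb F_q$. The secret $w\in\mathbb F_q^\nu$ is uniform and is common to all samples. The noise $e$ is a centered normal variable of variance $q$, rounded to an integer. In a *null* sample the second entry is instead uniform and independent of $a$. To solve the problem is to distinguish the two sources with advantage $1/3$, for all large $\nu$. We use two versions.

- In $\mathrm{LWE}(\nu)$, $q$ is the least prime above $\nu^3$, $a$ is uniform, and the number of samples is limited only by time.
- In $\mathrm{SLWE}(\nu,d)$, $q$ is the least prime above $\log^3\nu$, and $a$ is uniform among vectors with exactly $d$ nonzero entries.

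**Assumption A.** For some $\beta\in(3/4,1)$, $\mathrm{LWE}(\nu)$ cannot be solved in time $2^{\nu^\beta}$.

**Assumption B.** For all $C,c>0$ there is a $d\ge3$ such that $\mathrm{SLWE}(\nu,d)$ cannot be solved from $\nu^C$ samples in time $2^{\nu^{1-c}}$.

The parameters in Assumption A are in the range of Regev's reduction from worst-case lattice problems [Reg09], and the best known algorithms take time $2^{\Omega(\nu)}$. Assumption B is less established. It says that one cannot do much better than to attack the smallest overdetermined subsystem, which has $\nu^{1-O(C/d)}$ variables. Sparse LWE is studied in [JLS24], and the analogous tradeoff is proved for sum-of-squares refutation of random constraints in [KMOW17].

For $c\in\mathbb F_q$ let $|c|$ be its distance from $0$ on the cycle of length $q$. The *weight* of a vector is its number of nonzero entries. We need two elementary lemmas.

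**Lemma 1** *Let $k=8r^2$. There is a function $\phi:\{0,1\}^k\to\mathbb R$, orthogonal to all polynomials of degree at most $r$, such that*

$$\phi(0)=1,\qquad\sum_{x\ne0}\max(\phi(x),0)\le\frac12,\qquad\sum_{x\ne0}|\phi(x)|\le2.$$

**Proof:** Take the nodes $x_0=1$ and $x_i=8i^2$ for $1\le i\le r$. Every univariate $P$ of degree at most $r$ satisfies $P(0)=\sum_i l_iP(x_i)$, where $l_i=\prod_{j\ne i}x_j/(x_j-x_i)$. Set $\phi(0)=1$ and spread $-l_i$ evenly over the strings of weight $x_i$. The average of a degree $r$ polynomial over strings of a given weight is a polynomial of degree at most $r$ in the weight. This gives orthogonality.

We have $l_0>0$, and for $i\ge1$,

$$|l_i|=\frac1{8i^2-1}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac2{7i^2}.$$

These sum to less than $1/2$. The last inequality of the lemma follows because $\sum_x\phi(x)=0$. $\square$

Define $\xi(0)=1$ and $\xi(c)=-1/(q-1)$ for $c\ne0$, so that $\xi$ has mean zero on $\mathbb F_q$. For a set $U$ of coordinates write $\xi_U(u)=\prod_{i\in U}\xi(u_i)$.

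**Lemma 2** *Let $g:\mathbb F_q\to\mathbb R$ have mean $\bar g$, and let $\alpha_i$ for $i\in U$ be independent uniform nonzero elements. Then*

$$\mathbb E\,g\Big(c+\sum_{i\in U}\alpha_iu_i\Big)=\bar g+\xi_U(u)\,(g(c)-\bar g).$$

**Proof:** Every nontrivial additive character $\chi$ satisfies $\mathbb E\chi(\alpha_iu_i)=\xi(u_i)$. Expand $g$ in characters. $\square$

## 3 Main Theorem

The main theorem consists of two unconditional reductions.

**Theorem 3** *Suppose that, for some fixed $\eta$ and $\gamma$, there is a learner with sample size $m(n)$ and time $t(n)$.*

*(a) For every large $\nu$ there is an $n=2^{O(\nu^{3/4}\log^2\nu)}$ such that, if $t(n)\le2^\nu$, then $\mathrm{LWE}(\nu)$ can be solved in time $\mathrm{poly}(n,t(n))$.*

*(b) If $m(n)\le n^C$, then for every constant $d\ge3$, $\mathrm{SLWE}(\nu,d)$ can be solved from $\nu^{C+2}$ samples in time $\mathrm{poly}(\nu,t(n))$, where $n=O(\nu\log^6\nu)$.*

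Substituting the assumptions gives the following.

**Corollary 4** *Under Assumption A, no learner runs in polynomial time, or even in time $n^{(\log n)^c}$ with $c<4\beta/3-1$. Under Assumption B, no learner with polynomial sample size runs in time $2^{n^{1-c}}$ for any $c>0$.*

We make four observations before turning to the proof.

First, the second bound is essentially tight. For a conjunction $A$, let $e(A)$ be the number of minority labels among the examples satisfying $A$. Let $E(A)$ be the fewest errors any list makes on those examples. Then

$$E(A)=\min\Big\{e(A),\ \min_B\big[e(A\wedge B)+E(A\wedge\neg B)\big]\Big\},$$

where $B$ ranges over literals whose variable is not in $A$. This compositional recursion has $3^n$ states. Lists have codes of $O(n\log n)$ bits, so by (1) and the Chernoff bound its output has excess error $O(\sqrt{n\log n/m})$. It is therefore a learner with polynomial sample size and time $2^{O(n)}$.

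Second, this cost is specific to unbalanced trees. For trees of depth $O(\log n)$ the analogous recursion has $n^{O(\log n)}$ states and needs only polynomially many examples, under any noise. So the lack of balance that improves the bound of [MM00] can make the bound far more expensive to attain.

Third, the lower bounds apply to regression. If an estimate of $\Pr[y=1\mid x]$ has mean squared error $\rho$, then thresholding it at $1/2$ gives excess error at most $2\sqrt\rho$. Hence it is also hard to estimate a correctly specified regression tree to inverse polynomial accuracy.

Fourth, excluding polynomial time needs less than Assumption B. By part (b), it is enough that for each $C$ some $d$ makes $\mathrm{SLWE}(\nu,d)$ with $\nu^C$ samples hard for polynomial time.

## 4 Proof of Main Theorem

Fix an integer $r\ge1$ and a prime $q\ge5$, and let $k=8r^2$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ and define the *level* of $z\in\mathbb F_q^k$ to be $\min_iz_i$. The first lemma describes the noise-free part of the list.

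**Lemma 5** *There is a function $s:\mathbb F_q^k\to\mathbb R$ with $\sum_z|s(z)|=1$, computable in time $q^{O(k)}$, with the following properties.*

1. *$s$ is orthogonal to every function of at most $r$ coordinates.*
2. *$(-1)^js(z)\ge0$ whenever $z$ has level $j\ge1$.*
3. *The sum of $|s(z)|$ over level $0$ is at most $2^{3-q}$.*

**Proof:** We define a nonnegative measure $\mu_j$ on each level $j$. Let $\mu_{q-1}$ be the unit mass at $(q-1,\dots,q-1)$.

Given $\mu_j$ with $j\ge1$, a point $z$ of level $j$, and $x\in\{0,1\}^k$, obtain $z^x$ by lowering the coordinates selected by $x$ to $j-1$. For each $z$ and each $x\ne0$, put mass $\mu_j(z)|\phi(x)|$ on $z^x$, where $\phi$ is from Lemma 1. Add this mass to $\mu_{j-1}$ if $\phi(x)>0$, and to a second measure $\mu'_{j-1}$ otherwise.

A function of $r$ coordinates of $z^x$ is a polynomial of degree at most $r$ in $x$. Hence $\mu_j+\mu_{j-1}-\mu'_{j-1}$ has property 1, and so does

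$$\sum_{j=1}^{q-1}(-1)^j(\mu_j+\mu_{j-1}-\mu'_{j-1})=(-1)^{q-1}\mu_{q-1}+\sum_{j=0}^{q-2}(-1)^j\mu'_j-\mu_0.$$

The right side has property 2 and total absolute mass at least $1$. The mass of $\mu_j$ at least halves at each step, so $\mu_1$ has mass at most $2^{2-q}$. The mass of $\mu_0+\mu'_0$ is at most twice that. Normalizing gives $s$. $\square$

In particular $\sum_zs(z)=0$, so the positive and negative parts of $s$ each have mass $1/2$. Also, the Fourier coefficients of $s$ vanish at all frequencies of weight at most $r$.

We next describe the instances. There are $k$ *data positions*. Let $L=\lceil\log_2q\rceil$. For each data position $i$ and each $0\le j<L$ there is a separate block $U_{ij}$ of $r$ *mask positions*. Let $M$ be the set of mask positions, and let $K=k+kLr$ be the total number of positions.

Position $i$ has a known finite set $A_i$ of *names* and a hidden map $v_i:A_i\to\mathbb F_q$ that takes all values equally often. An instance selects one name $a_i$ for each position. We represent it by $n=\sum_i|A_i|$ indicator attributes, one for each pair $(i,a)$. Write $z\in\mathbb F_q^k$ and $u\in\mathbb F_q^M$ for its hidden values at the data and mask positions. The instance is *masked* if $u\ne0$.

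We access the hidden maps through *probes*. A probe specifies a vector $\alpha\in\mathbb F_q^K$, and it may supply a name for one position in the support of $\alpha$. The other positions in the support are *fresh*, and there must be at least $r$ of them. The probe returns independent uniform names for the fresh positions, together with

$$b=\sum_i\alpha_iv_i(a_i)+e.$$

The noise $e$ is independent, symmetric, and satisfies $|e|\le q/8$. Its law is known, and depends only on the number of fresh positions and on whether a name was supplied. A *null probe* returns uniform names and an independent uniform $b$.

**Lemma 6** *Let $\Delta=\eta q^{-2K}/2$. There is a randomized trial that makes at most $K$ probes, takes additional time $\mathrm{poly}(n,q^K)$, and either fails or outputs an example. It has the following properties.*

1. *For any hidden maps $v$, it succeeds with probability at least $\Delta$. Given success, its output is within total variation distance $2^{4-q}$ of an $\eta$-list distribution $D_v$ with $\epsilon^*\le\eta-\Delta$.*
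2. *With null probes, given success, the label is independent of the instance and equals $1$ with probability $\eta$.*

**Proof:** We use labels $\pm1$ until the last step. The trial runs one of several routines. Each routine produces a uniform name for every position, and then either fails or outputs a label. Its *bias* is the expected label given all the names, with failure counted as $0$.

*The main routine.* Choose $z^*$ with probability $|s(z^*)|$ and choose uniform names for the data positions. For each block $U_{ij}$, make a probe that supplies the name at position $i$. Its coefficients are $2^j$ at $i$ and independent uniform nonzero elements on $U_{ij}$. Fail unless every answer satisfies $|b-2^jz^*_i|\le q/8$. Otherwise output the sign of $s(z^*)$.

Let $g(c)=\Pr[|c+e|\le q/8]$. By Lemma 2, the success probability given $z^*$ and the names is

$$\prod_{i,j}\Big(\bar g+\xi_{U_{ij}}(u)\big(g(2^j(z_i-z_i^*))-\bar g\big)\Big).\qquad(2)$$

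We have $g(0)=1$, and $g(c)=0$ for $|c|>q/4$. Doubling $c$ doubles $|c|$ as long as $|c|\le q/4$, so each $c\ne0$ has $|2^jc|>q/4$ for some $j<L$. At $u=0$, therefore, (2) is the indicator of $z=z^*$. On an unmasked instance the routine succeeds with probability $|s(z)|$ and outputs the sign of $s(z)$.

*The unwanted bias.* Let $G(u,z)$ be the bias of the main routine, and put

$$H(u,z)=G(u,z)-\mathbf 1[u=0]\,s(z).$$

We want to cancel $H$ without producing any unmasked example.

Expanding (2) gives $G=\sum_{V\subseteq M}\xi_V(u)G_V(z)$, where each $G_V$ is the convolution of $s$ with a function bounded by $1$. Also

$$\mathbf 1[u=0]=\prod_{i\in M}\frac{1+(q-1)\xi(u_i)}q$$

is a convex combination of the $\xi_V$. So $H=\sum_V\xi_VH_V$, where $|H_V|\le2$ and $H_V$ contains only frequencies of weight greater than $r$. Since $H(0,z)=0$, we have $\sum_VH_V=0$. Therefore

$$-H=\sum_V(1-\xi_V)H_V.$$

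When $|V|<r$, choose $U\subseteq M\setminus V$ of size $r$ and substitute

$$1-\xi_V=(1-\xi_{U\cup V})-(1-\xi_U)\xi_V.$$

Now expand each $H_V$ in its Fourier series, take real parts, and absorb signs into phases. This writes $-H$ as a sum of at most $2^{|M|+1}q^k$ terms of the form

$$\lambda\,(1-\xi_U(u))\,\xi_V(u)\cos\big(2\pi\langle\omega,z\rangle/q+\psi\big).\qquad(3)$$

Here $0\le\lambda\le2$, the sets $U,V\subseteq M$ are disjoint, $|U|\ge r$, and $\omega$ has weight greater than $r$. The terms do not depend on the hidden maps.

*The correcting routines.* Each term (3) has a routine that makes two probes with disjoint supports.

The first probe has uniform nonzero coefficients on $U$. The routine fails unless the answer has $|b|>q/8$. By Lemma 2 it succeeds with probability $\kappa(1-\xi_U(u))$, where $\kappa\ge1/2$ is the fraction of residues with $|c|>q/8$. In particular it always fails on unmasked instances.

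The second probe has uniform nonzero coefficients on $V$ and coefficients $\omega$ on the data positions. Given its answer $b'$, the routine outputs a random sign with mean $\cos(2\pi b'/q+\psi)$. All remaining names are chosen uniformly. By Lemma 2 and the symmetry of the noise, the mean of this sign given the names is

$$\theta\,\xi_V(u)\cos\big(2\pi\langle\omega,z\rangle/q+\psi\big),\qquad\theta=\mathbb E\cos(2\pi e/q)\ge1/\sqrt2.$$

Give this routine weight $\lambda/(\kappa\theta)\le6$. Its weight times its bias is exactly (3).

*The mixture.* Give the main routine weight $1$. The total weight $W$ is at most $13\cdot2^{|M|}q^k\le q^K$. Choose a routine with probability proportional to its weight. Let $F_y(u,z)$ be the probability of output $y$ given the names. Then

$$F_+-F_-=\frac{G-H}W=\frac{\mathbf 1[u=0]\,s(z)}W,\qquad F_+(0,z)+F_-(0,z)=\frac{|s(z)|}W.\qquad(4)$$

Finally, keep a positive example only with probability $\eta/(1-\eta)$, and rename the label $-1$ as $0$.

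By (4), every masked instance in the support now has label $1$ with probability exactly $\eta$. An unmasked instance of level $j\ge1$ has label $1$ exactly when $j$ is even. Define $D_v$ by resetting the label to $0$ on unmasked instances of level $0$.

The following list gives the label probabilities of $D_v$. It first tests all attributes $(i,a)$ with $i\in M$ and $v_i(a)\ne0$, and assigns them probability $\eta$. Then, for $j=0,1,\dots,q-1$ in turn, it tests all data attributes with $v_i(a)=j$. It assigns these probability $1$ if $j$ is even and positive, and $0$ otherwise.

It remains to check the numerical claims. Before conditioning on success, $(u,z)$ is uniform. Unmasked negative examples are thus produced with probability $q^{-K}/(2W)\ge\Delta$. Unmasked examples of level $0$ are produced with probability at most $2^{3-q}q^{-K}/W$. So resetting labels moves the conditional distribution by at most $2^{4-q}$.

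Since $\sum_zs(z)=0$, the two signs are equally likely before the final thinning. Hence a successful trial has label $1$ with probability $\eta$. Unmasked instances account for at least $\eta q^{-K}/(2W)\ge\Delta$ of this probability. The Bayes classifier for $D_v$ errs only on masked positive examples, so $\epsilon^*\le\eta-\Delta$.

With null probes, success and the label are independent of the names. In the main routine success is also independent of $z^*$, so the sign is fair. In a correcting routine the sign is fair because $b'$ is uniform. Thinning gives label $1$ with probability $\eta$. $\square$

We have treated real probabilities as exact. Computing them to $\mathrm{poly}(q,K)$ bits changes the law of a trial by at most $2^{-q}$, which is negligible below.

**Proof of Theorem 3:** We first turn the learner into a distinguisher for probes, and then implement probes from LWE samples. Both implementations will have $q^K=n^{o(1)}$, so $n^{-\gamma}\le\Delta/2$ for large $\nu$.

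*The distinguisher.* Let $m=m(n)$ and $m'=\lceil100q/\Delta^2\rceil$. Run trials until $m+m'$ examples have been produced. Run the learner on the first $m$ for at most $t(n)$ steps. Accept if it outputs a circuit whose error rate on the other $m'$ is at most $\eta-\Delta/4$. Reject if more than $100(m+m')/\Delta$ trials are needed.

With null probes every hypothesis has error at least $\eta$. By the Chernoff bound we accept with probability at most $e^{-12q}$.

With real probes the limit on trials is exceeded with probability at most $1/100$. The examples can be coupled with a sample from $D_v$ except with probability $(m+m')2^{4-q}$, which is $o(1)$ in both parts. On such a sample the learner achieves error at most $\eta-\Delta/2$ with probability at least $2/3$. So we accept with probability at least $0.6$.

We may condition every LWE noise term on $|e|\le q/(8K)$, which preserves symmetry. This changes the law of each sample by $\exp(-\Omega(q/K^2))$. Each probe will add at most $K$ noise terms, so its noise will be at most $q/8$.

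*Part (a).* Take $r=\lfloor\nu^{1/4}/\log\nu\rfloor$ and $\ell=\lceil\nu/r\rceil$. Then $K=O(r^3\log\nu)=o(\ell)$ and $K<q$. Extend the secret by zeros, and each sample vector by uniform entries, to dimension $r\ell$. Split the secret into blocks $w_0,\dots,w_{r-1}\in\mathbb F_q^\ell$. Number the positions $1,\dots,K$ and, as in Shamir's secret sharing [Sha79], put $w(i)=\sum_ji^jw_j$.

A name at position $i$ is a pair $(p_i,\sigma_i)\in\mathbb F_q^\ell\times\mathbb F_q$. Its hidden value is $\langle p_i,w(i)\rangle+\sigma_i$. The shift $\sigma_i$ makes all values equally frequent. We have $n=Kq^{\ell+1}$, so $\log n=\Theta(\nu^{3/4}\log^2\nu)$ and $q^K=n^{o(1)}$.

To answer a probe, draw a sample $(a,b_0)$ and split $a$ into blocks $a^{(0)},\dots,a^{(r-1)}$. Choose the fresh $\sigma_i$ uniformly, and choose the fresh $p_i$ uniformly subject to

$$\sum_i\alpha_i\,i^j\,p_i=a^{(j)}\qquad(0\le j<r).$$

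The sum includes the supplied position, if there is one. The fresh positions contribute at least $r$ distinct Vandermonde columns with nonzero multipliers, so the left side is a surjective affine function of the fresh $p_i$. As $a$ is uniform, the fresh names are independent and uniform.

Return $b=b_0+\sum_i\alpha_i\sigma_i$. This is a real probe for an LWE sample and a null probe for a null sample. We use $2^{O(\nu)}$ samples and $q/K^2=\Omega(\nu^{3/2})$, so conditioning the noise costs $o(1)$ in total. This proves (a).

*Part (b).* Take $r=d^2$, so that $K=O(\log\log\nu)$. Reserve the coordinate $\nu$ of the secret, and suppose for now that $w_\nu$ is known. Choose $K$ disjoint sets $C_i$, each of $\lfloor(\nu-1)/K\rfloor$ other coordinates.

A name at position $i$ is a triple $(c_i,p_i,\sigma_i)\in C_i\times\mathbb F_q^*\times\mathbb F_q$, with hidden value $p_iw_{c_i}+\sigma_i$. Thus $\nu\le n\le\nu q^2$ for large $\nu$, and again $q^K=n^{o(1)}$.

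To answer a probe, divide its support into groups. A supplied position is grouped with $d-1$ fresh ones. The remaining fresh positions number at least $(d-1)(d-2)$, so they can be divided into groups of sizes $d$ and $d-1$. For each group, draw samples $(a,b_0)$ until $a$ meets the following conditions, which account for all $d$ of its nonzero entries.

- For each fresh position $i$ in the group, $a$ has one nonzero entry in $C_i$. Call its coordinate $c_i$.
- If the group has a supplied position $i$, then $a_{c_i}=\alpha_ip_i$.
- If the group has only $d-1$ positions, then $a_\nu\ne0$.

For the fresh positions set $p_i=a_{c_i}/\alpha_i$ and choose $\sigma_i$ uniformly. These names are independent and uniform. The group contributes $b_0-a_\nu w_\nu+\sum_i\alpha_i\sigma_i$, with $i$ ranging over the group. Return the sum of the contributions. As before, this is a real or a null probe according to the source.

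A sample meets the conditions with probability at least $1/(\nu q(2K)^d)=\nu^{-1-o(1)}$. Since $w_\nu$ is not actually known, we run the distinguisher once for each of its $q$ values and accept if any run accepts. For the null source this has probability at most $qe^{-12q}$.

The expected total number of samples is $\nu^{C+1+o(1)}$, so stopping after $\nu^{C+2}$ changes the acceptance probability by $o(1)$. Finally $q/K^2=\omega(\log\nu)$, so conditioning the noise also costs $o(1)$. This proves (b). $\square$

## 5 An Unconditional Bound for Statistical Queries

Tree induction algorithms usually see the data only through estimated frequencies. The statistical query model [Kea98] formalizes this. A query is a function $f(x,y)$ with values in $[-1,1]$, and the answer is its expectation up to a given tolerance. In this model no assumption is needed.

**Theorem 7** *Fix $\eta$ and $\gamma$. For infinitely many $n$ there is a $Q\ge n^{(\log n)^{1/3-o(1)}}$ with the following property. No algorithm making at most $Q$ statistical queries of tolerance $1/Q$ achieves error $\epsilon^*+n^{-\gamma}$, with probability $2/3$, on every $\eta$-list distribution.*

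**Proof:** Use the names and parameters of part (a), with probe noise $e=0$. Let $w$ be uniform among all $N=q^{r\ell}$ secrets. Write $\tilde D_w$ for the law of a successful trial. Write $D_0$ for the law with uniform names and an independent label of mean $\eta$.

Under $\tilde D_w$, the density of the names given the label, relative to the uniform distribution, is $F_y/\mathbb EF_y$ for the corresponding sign $y$. By (4) this is at most $2q^{2K}$.

Every nonzero frequency of $F_y$, as a function of $(u,z)$, has weight at least $r$. For the main routine, each nonconstant term in the expansion of (2) contains a factor $\xi_{U_{ij}}$, and $\xi$ has mean zero. A correcting routine contributes a multiple of $(1-\xi_U)(1+y\theta\xi_V\cos(\cdot))$. Each of its nonconstant terms contains either $\xi_U$ or the frequency $\pm\omega$.

Fix a frequency $\alpha$ of weight at least $r$. On the group of names, the characters

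$$\exp\Big(\frac{2\pi\sqrt{-1}}q\sum_i\alpha_i\big(\langle p_i,w(i)\rangle+\sigma_i\big)\Big)$$

are distinct for distinct $w$, because any $r$ of the values $w(i)$ determine $w$. By Bessel's inequality, their absolute correlation with a function bounded by $1$ averages at most $N^{-1/2}$ over $w$. Summing over the at most $q^K$ frequencies, every query $f$ satisfies

$$\mathbb E_w\big|\mathbb E_{\tilde D_w}f-\mathbb E_{D_0}f\big|\le2q^{3K}N^{-1/2}\le N^{-1/3}$$

for large $\nu$.

Let $Q=N^{1/8}$ and answer all queries according to $D_0$. Treat the error indicator of the final hypothesis as one more query. These queries do not depend on $w$. By Markov's inequality and a union bound, all their expectations under $\tilde D_w$ are within $1/(2Q)$ of those under $D_0$, except with probability $O(N^{-1/12})$. Passing to the list distribution $D_v$ changes an expectation by at most $2^{5-q}\le1/(2Q)$.

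So with probability $1-o(1)$ the answers are valid, and the hypothesis has error at least

$$\eta-1/Q\ \ge\ \epsilon^*+\Delta-1/Q\ >\ \epsilon^*+n^{-\gamma}.$$

Finally $n\le q^{2\ell}$ gives $Q\ge n^{r/16}$, and $r=(\log n)^{1/3-o(1)}$. $\square$

## 6 Conclusions

A small amount of label noise on an initial segment of a decision list leaves its sample complexity polynomial but can make learning intractable. Under Assumption A no polynomial time learner exists. Under Assumption B, exhaustive compositional search is close to the fastest way to learn from polynomially many examples.

These results use specially constructed instance distributions, and the gap in error is $n^{-o(1)}$ rather than a constant. They also use the noise in an essential way, so they do not answer the question of [EH89] for noise-free trees. We do not know whether trees with noisy leaves can be learned in quasipolynomial time when quasipolynomially many examples are available.

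## References

[Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

[CKMY20] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

[DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022.

[DS16] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[EH89] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82, 1989.

[JLS24] A. Jain, H. Lin, and S. Saha. A systematic study of sparse LWE. In *CRYPTO*, 2024.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

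[KMOW17] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

[KS94] M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48, 1994.

[KS06] A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7, 2006.

[KST23] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

[McA98] D. McAllester. Some PAC-Bayesian theorems. In *COLT*, 1998.

[MM00] Y. Mansour and D. McAllester. Generalization bounds for decision trees. In *COLT*, 2000.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56, 2009.

[Sha79] A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

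[Spa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[Tha16] J. Thaler. Lower bounds for the approximate degree of block-composed functions. In *ICALP*, 2016.

[Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[XGT26] Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
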